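# Dynamic Regret without Gradient Bounds on Every Convex Body

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exp-concave losses admit logarithmic static regret on every convex body, with no bound on the losses or their gradients. Fast rates for dynamic regret, in contrast, are known only under a gradient bound or for the portfolio loss on the simplex. We remove both restrictions. Every convex body $K\subset\mathbb R^d$ carries an intrinsic Hellinger distance $h$. We show that one proper algorithm has dynamic regret $\widetilde O(d+d^{2/3}T^{1/3}P^{2/3})$ for arbitrary exp-concave losses, where $P$ is the unknown $h$-length of the comparator path. This distance is also necessary. For any metric $\rho$ on $K$ and any $q\in(0,2]$, the rate $T^{q/(q+2)}P^{2/(q+2)}$ is attainable for the $\rho$-path length if and only if $\rho$ dominates $h^q$, up to logarithmic factors. Finally, the dependence on the dimension varies with the shape of $K$. Up to logarithmic factors, the minimax coefficient of $T^{1/3}P^{2/3}$ always lies between $d^{1/3}$ and $d^{2/3}$. It is $d^{2/3}$ on every polytope, $d^{1/3}$ on ellipsoids, and $d^{1/2}$ on the set of quantum states, where $h$ is the Bures distance.

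## 1 Introduction

Online exp-concave optimization includes portfolio selection, least-squares regression, and the learning of quantum states under the logarithmic loss. Its basic theorem needs very little. If each $e^{-\ell_t}$ is concave on a convex body $K\subset\mathbb R^d$, then exponential weights has regret $O(d\log T)$ against the best fixed decision (Cover, 1991; Hazan et al., 2007). The statement involves no norm, no smoothness, and no Lipschitz constant.

When the environment changes, the learner's decisions $w_t$ should be compared with a moving sequence $u_1,\dots,u_T\in K$. The resulting measure is the dynamic regret (Zinkevich, 2003),
$$
\mathrm{D\text{-}Reg}_T=\sum_{t=1}^T\ell_t(w_t)-\sum_{t=1}^T\ell_t(u_t).
$$
This paper develops a theory of dynamic regret at the same level of generality as the static theorem.

### 1.1 Related Work and Research Question

Most results assume bounded gradients and measure the comparator by its path length $P$ in a norm. The optimal rate is then $\sqrt{T(1+P)}$ for convex losses (Zhang et al., 2018). Exp-concavity improves the dependence to $T^{1/3}P^{2/3}$ (Baby and Wang, 2021; Zhang et al., 2025).

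Zhang, Wang, Zhao and Jamieson (2026) showed that the picture changes without a gradient bound. For the portfolio loss on the simplex, the $\ell_1$ path length permits only $\sqrt{TP}$. The fast rate returns when movement is measured in the Jensen–Shannon distance, for which they prove an upper bound with coefficient $d$ and a lower bound with coefficient $d^{2/3}$. Their analysis relies on Dirichlet distributions, so it is tied to the simplex. It does not say which distance to use on another domain, or whether a smaller distance would also work. We therefore ask:

> *Which dynamic regret rates follow from exp-concavity alone?*

### 1.2 Our Results

The answer is governed by one affine-invariant distance $h$ on $K$. It is the largest Hellinger distance between the images of two points under an affine map from $K$ to a probability simplex.

**Table 1.** Coefficient of $T^{1/3}P^{2/3}$ in the minimax dynamic regret for the $h$-path length. Logarithmic factors and an additive $\widetilde O(d)$ are omitted. The lower bounds hold once $T$ and $T/P$ are large.

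| Domain | Upper bound | Lower bound (Theorem 7) |
|---|---|---|
| Every convex body | $d^{2/3}$ (Theorem 2) | $d^{1/3}$ |
| Every polytope | $d^{2/3}$ (Theorem 2) | $d^{2/3}$ |
| $n\times n$ density matrices, $d=n^2-1$ | $n$ (Theorem 8) | $n$ |
| Ellipsoids | $d^{1/3}$ (Theorem 8) | $d^{1/3}$ |

- **Fast Rates on Every Convex Body.** Fixed-share exponential weights on affine surrogates attains the fast rate for all exp-concave losses, which may be unbounded and nonsmooth (Theorem 2). The proof is a black-box reduction to interval regret, and the reduction has no dependence on $d$.

- **A Characterization of the Attainable Rates.** For every metric on $K$, we determine which rates between logarithmic regret and $\sqrt{TP}$ are attainable (Theorem 4). The same algorithm attains all of them without knowing the metric. In particular, a norm gives $\sqrt{TP}$ and no better exponent on every convex body.

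- **Optimal Dependence on the Dimension.** Polytopes are the hardest domains and ellipsoids are the easiest. Density matrices lie strictly between them (Corollary 9), which settles the minimax rate for tracking a drifting quantum state under the logarithmic loss.

**Organization.** Section 2 gives the setup and further related work. Section 3 treats arbitrary convex bodies, and Section 4 studies the dependence on the dimension. Section 5 concludes. The appendices contain the omitted proofs.

## 2 Problem Setup and Related Work

### 2.1 Notation and Setup

Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $T\ge2$. In round $t$ the learner picks $w_t\in K$ and then observes a loss $\ell_t:K\to\mathbb R\cup\{+\infty\}$. We assume only that $e^{-\ell_t}$ is concave and not identically zero. For $\alpha$-exp-concave losses with known $\alpha$, apply our results to $\alpha\ell_t$ and divide the bounds by $\alpha$. The notation $\widetilde O$ hides powers of $\ln(dT)$.

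A *payoff* is an affine function that is nonnegative on $K$. An *experiment* is a finite family $(f_y)_y$ of nonzero payoffs with $\sum_yf_y\equiv1$. An experiment assigns to each $u\in K$ the probability distribution $y\mapsto f_y(u)$.

Our algorithms play interior points, where $\ell_t$ is finite and has a subgradient $\nabla_t$. Define the surrogate $g_t(u)=1-\langle\nabla_t,u-w_t\rangle$. Concavity of $e^{-\ell_t}$ gives $e^{\ell_t(w_t)-\ell_t(u)}\le g_t(u)$ on $K$. Hence $g_t$ is a payoff with $g_t(w_t)=1$, and
$$
\mathrm{D\text{-}Reg}_T\le\sum_{t=1}^T\ln g_t(u_t).\tag{1}
$$

We identify $K$ with $K\times\{1\}\subset\mathbb R^{d+1}$ and let $C=\mathbb R_+K$ be its cone. The *mass* $\mathsf m(x)$ is the last coordinate of $x$. Payoffs extend to linear functionals, and $x\in C$ if and only if $f(x)\ge0$ for every payoff $f$.

### 2.2 Related Work

**Dynamic Regret with Bounded Gradients.** Y. Wang et al. (2026) reduce dynamic regret to switching regret through unbiased random comparator sequences, and obtain the coefficient $d^{2/3}$ for exp-concave losses. Our reduction also uses unbiased random sequences. The new difficulty is that the loss may blow up at the boundary and need not extend beyond it. Y.-H. Wang et al. (2026) show that interval regret alone does not imply optimal dynamic regret for the Euclidean path length, and they recover optimal rates by enlarging the domain. Li et al. (2026) prove that $d^{1/3}$ is the optimal coefficient for the Euclidean path length. These results do not cover unbounded gradients.

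**Learning Quantum States.** Under the logarithmic loss, static regret $\widetilde O(n^2)$ is attainable (Tseng et al., 2025), and this power of $n$ is optimal (Li and Tseng, 2026). Chen et al. (2024) study changing states for Lipschitz losses. We know of no earlier fast dynamic rate for the logarithmic loss. Our second algorithm builds on Soft-Bayes (Orseau et al., 2017) and its matrix version (Lin et al., 2020).

**The Distance.** Optimizing a statistical distance over experiments is classical for quantum states (Fuchs and Caves, 1995), and it has been studied on general convex state spaces (Kimura et al., 2010). The Dubiner and Baran distances of approximation theory are close relatives (Bos et al., 2008). What is new here is the role of this distance in online learning.

## 3 Dynamic Regret on an Arbitrary Convex Body

This section introduces the intrinsic distance, proves the fast rate, and shows that no essentially smaller distance can replace it.

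### 3.1 Fast Rates through the Intrinsic Hellinger Distance

For $u,v\in K$, define
$$
h(u,v)^2=\sup_{\text{experiments }(f_y)}\ \sum_y\Big(\sqrt{f_y(u)}-\sqrt{f_y(v)}\Big)^2 .
$$
This is a metric on $K$, bounded by $\sqrt2$. On the simplex it is the usual Hellinger distance, which is within constant factors of the Jensen–Shannon distance. On density matrices it is the Bures distance (Fuchs and Caves, 1995).

The definition is suited to lower bounds. Upper bounds use the following dual form, in which a single point controls all payoffs at once.

**Lemma 1.** *For all $u,v\in K$ there is a point $z\in K$, called a witness, such that every payoff $f$ satisfies*
$$
\big|\sqrt{f(u)}-\sqrt{f(v)}\big|\le h(u,v)\sqrt{f(z)} .
$$

Write $\delta_t=h(u_{t-1},u_t)$. For $q\in[0,1]$ and $\varepsilon>0$, with the convention $0^0=0$, let
$$
P_{T,q}=\sum_{t=2}^T\delta_t^q,\qquad N_\varepsilon=1+\sum_{t=2}^T\min\{1,\delta_t/\varepsilon\}\le1+\varepsilon^{-q}P_{T,q}.
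$$
Thus $P_{T,1}$ is the path length and $P_{T,0}$ is the number of switches.

Algorithm 1 runs exponential weights with the fixed-share step of Herbster and Warmuth (1998) on the surrogates. For portfolio selection it coincides with the algorithm of Zhang et al. (2026).

> **Algorithm 1.** Let $\pi_1$ be the uniform density on $K$. For $t=1,2,\dots$:
> 1. Play $w_t=\mathbb E_{u\sim\pi_t}[u]$ and form the surrogate $g_t$.
> 2. Set $\pi_{t+1}=\frac t{t+1}\,g_t\pi_t+\frac1{t+1}\,\pi_1$.

**Theorem 2.** *Let $B=1+(d+1)\ln(T+1)$. For all exp-concave losses, all comparator sequences and all $q\in[0,1]$, Algorithm 1 satisfies*
$$
\mathrm{D\text{-}Reg}_T\le 2B+34\,B^{\frac2{q+2}}\,T^{\frac q{q+2}}\,P_{T,q}^{\frac2{q+2}} .
$$

At $q=1$ the bound is $\widetilde O(d+d^{2/3}T^{1/3}P_{T,1}^{2/3})$. The theorem follows from a reduction that does not refer to the algorithm.

**Lemma 3.** *Let $B\ge0$, and suppose that the payoffs $g_1,\dots,g_T$ satisfy*
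$$
\sum_{t\in J}\ln g_t(v)\le B\quad\text{for every interval }J\subseteq[T]\text{ and every }v\in K.\tag{2}
$$
*Then every comparator sequence and every $\varepsilon>0$ satisfy*
$$
\sum_{t=1}^T\ln g_t(u_t)\le2BN_\varepsilon+32T\varepsilon^2 .
$$

Any interval-regret algorithm for the surrogates can therefore replace Algorithm 1. For example, Follow-the-Leading-History (Hazan and Seshadhri, 2009) gives $B=O(d\ln(dT))$ when run over the polynomial-time learner of Jézéquel et al. (2022) on the simplex, or that of Tseng et al. (2025) on density matrices.

### 3.2 Which Path Lengths Admit Which Rates

For a metric $\rho$ on $K$, let $P_T^\rho=\sum_{t=2}^T\rho(u_{t-1},u_t)$.

**Theorem 4.** *Fix a convex body $K$, a metric $\rho$ on $K$, and $q\in(0,2]$. The following are equivalent.*

*(a) There are constants $A,a>0$ such that, for every $T$, some algorithm guarantees for all exp-concave losses and all comparator sequences that*
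$$
\mathrm{D\text{-}Reg}_T\le A\ln^a(eT)\Big(1+T^{\frac q{q+2}}(P_T^\rho)^{\frac2{q+2}}\Big).
$$

*(b) There are constants $b,b'>0$ such that, for all distinct $u,v\in K$,*
$$
\rho(u,v)\ge\frac{b'\,h(u,v)^q}{\ln^b\big(4/h(u,v)\big)} .
$$

*When these conditions hold, Algorithm 1 satisfies (a).*

The case $q=1$ says that $h$ is the smallest metric that admits the rate $T^{1/3}P^{2/3}$, up to constants and logarithmic factors. The case $q=2$ shows that the slow rate found for portfolios occurs on every domain.

**Corollary 5.** *On every convex body, the metric of any norm satisfies (a) for $q=2$, which is the rate $\sqrt{TP_T^\rho}$, and for no $q<2$.*

### 3.3 Proof Sketch of Theorem 2

We replace the comparator by a random sequence that rarely moves. Each step $u_t-u_{t-1}$ is taken with probability $p_t=\delta_t/\varepsilon$ and is then magnified by $1/p_t$. The result is unbiased, but it can leave $K$, and its expected loss can be infinite even when it stays inside.

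We repair both defects by adding small multiples of the witnesses. A random term $W$ restores feasibility, and a deterministic term $Z$ pays for the variance. Their only cost is their mass.

**Lemma 6.** *Let $a,u\in K$ and $Z\in C$. Let $X\in\mathbb R^{d+1}$ and $W\in C$ be random vectors that take finitely many values. Suppose that $\mathbb EX=u-a$ and that every payoff $f$ satisfies*
$$
f(X)^2\le f(a+Z)\,f(W),\qquad \mathbb Ef(W)\le f(Z).
$$
*Then $U=a+Z+X+W$ lies in $C$ and has $\mathbb E\,\mathsf m(U)\le1+2\mathsf m(Z)$. Moreover, $\ln f(u)\le\mathbb E\ln f(U)$ for every payoff $f$.*

*Proof.* The bound on the mass is immediate. Fix a payoff $f$. If $f(a+Z)=0$, then $f(a)=f(X)=0$, so $f(u)=0$ and $f(U)\ge0$.

Otherwise, scale $f$ so that $f(a+Z)=1$, and put $x=f(X)$. Then $f(U)\ge1+x+x^2>0$. Since $f$ was arbitrary, $U\in C$.

We have $\ln(1+x+x^2)\ge x-x^2$ for all real $x$. For $x\le1$ this follows from $e^x\le1+x+x^2$, and for $x>1$ the right side is negative. Therefore
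$$
\mathbb E\ln f(U)\ge f(u)-f(a)-f(Z)=f(u)-1\ge\ln f(u).\qquad\square
$$

On a window of $h$-length at most $\varepsilon$, one vector $Z$ of mass at most $16\varepsilon^2$ serves every round. It is a weighted sum of the witnesses in that window. This choice is what keeps the reduction free of $d$.

## 4 Optimal Dependence on the Dimension

For $q\in[0,1]$, let $\mathcal R_K(T,P)$ be the minimax dynamic regret over exp-concave losses and comparators with $P_{T,q}\le P$. All rates in this section have the form
$$
\Phi(\kappa)=d+d^{\frac2{q+2}}(\kappa T)^{\frac q{q+2}}P^{\frac2{q+2}} .
$$
In this notation, Theorem 2 gives $\mathcal R_K=\widetilde O(\Phi(1))$ for every $K$.

### 4.1 Lower Bounds

**Theorem 7.** *For every convex body $K$ there is a number $T_K$ such that the following hold, with absolute constants, whenever $T\ge T_K$ and $0<P\le T/T_K$.*

1. *For every $K$, $\mathcal R_K(T,P)=\Omega(\Phi(1/d))$.*
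2. *If $K$ is a polytope, then $\mathcal R_K(T,P)=\Omega(\Phi(1))$.*
3. *If $K$ is the set of $n\times n$ density matrices, then $\mathcal R_K(T,P)=\Omega(\Phi(1/n))$.*

*In parts 1 and 3, one may take $T_K$ polynomial in $d$.*

For the simplex and $q=1$, part 2 is due to Zhang et al. (2026).

### 4.2 Proposed Method

Say that $K$ has *spectral rank at most $r$* if it is affinely isomorphic to a set of $N\times N$ density matrices, for some $N$, with two properties:

- The set contains $c=I/N$.
- Every payoff has the form $u\mapsto\operatorname{tr}(Gu)$ for some $G\succeq0$ with $\lambda_{\max}(G)\le r\operatorname{tr}(Gc)$.

The $n\times n$ density matrices have spectral rank at most $n$. The Euclidean ball, and hence every ellipsoid, has spectral rank at most $2$. To see this, take traceless anticommuting Hermitian matrices $\Sigma_1,\dots,\Sigma_d$ with $\Sigma_i^2=I$, and map $x$ to $(I+\sum_ix_i\Sigma_i)/N$. The payoff $a_0+\langle a,x\rangle$ is represented by $a_0I+\sum_ia_i\Sigma_i$, whose eigenvalues $a_0\pm\|a\|_2$ lie in $[0,2a_0]$.

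Identify $K$ with its matrix representation. We use the following notation:

- $D(u\|x)=\operatorname{tr}\,u(\ln u-\ln x)$ is the relative entropy.
- $\gamma=T^{-2}$, and $\mathsf S(x)=(x+\gamma c)/(1+\gamma)$ is a smoothing map.
- $\mathcal V\subset K$ is a smallest $(\gamma/N)$-net of $K$ in the operator norm.
- $\mathcal H=\{1,\frac12,\frac14,\dots\}\cap[1/T,1]$ is a grid of step sizes.

> **Algorithm 2.** In round $t=1,\dots,T$:
> 1. For each $(v,\eta)\in\mathcal V\times\mathcal H$, create a base learner at the point $\mathsf S(v)$, with step size $\eta$ and weight $1/(t|\mathcal V||\mathcal H|)$.
> 2. Play the weighted mean $w_t$ of all base learners' points, and form $g_t$.
> 3. For each base learner, with current point $x$, multiply its weight by $\frac t{t+1}g_t(x)$. Let $G$ represent the payoff $g_t/g_t(x)$ as above, and move the learner to $x^+$, where
> $$x'\propto\exp\big(\ln x+\ln(I+\eta G)\big),\quad\operatorname{tr}x'=1,\qquad x^+=\mathsf S\Big(\arg\min_{y\in K}D(y\|x')\Big).$$

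**Theorem 8.** *Suppose that $K$ has spectral rank at most $r\le d$, and let $\Lambda=2+\ln(2rT^2)$. For all exp-concave losses, all comparator sequences and all $\varepsilon>0$, Algorithm 2 satisfies*
$$
\mathrm{D\text{-}Reg}_T\le12\,d\Lambda N_\varepsilon+\frac{2r}d\,T\varepsilon^2 .
$$
*In particular, $\mathcal R_K(T,P)=\widetilde O(\Phi(r/d))$.*

Algorithm 2 needs neither $P$ nor $q$. Its running time is exponential in $d$, so it serves to identify the minimax rate and is not a practical method. Theorems 2, 7 and 8 together give the following.

**Corollary 9.** *In the range of Theorem 7, $\mathcal R_K(T,P)=\widetilde\Theta(\Phi(\kappa))$, where $\kappa=1$ for every polytope, $\kappa=1/d$ for every ellipsoid, and $\kappa=1/n$ for the $n\times n$ density matrices. In particular, the minimax regret against paths of quantum states of Bures length $P$ is*
$$
\widetilde\Theta\big(n^2+n\,T^{1/3}P^{2/3}\big).
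$$

### 4.3 Proof Sketch of Theorem 8

The analysis follows one base learner at a time. A base learner pays $O(r\eta)$ per round, and changing to a new one costs $O(d\Lambda)$. Its potential is $D(u_t\|x_t)/\eta$.

We show that $\sqrt{D(u\|x)}$ is $\sqrt\Lambda$-Lipschitz in $u$ with respect to $h$. Comparator movement is therefore cheap while the potential is small. Once the potential reaches order $d\Lambda$, it enters the regret bound as a negative term that is large enough to pay for a new base learner near $u_t$. Such restarts are free, so the potential can always be kept small.

## 5 Conclusion

Exp-concavity alone yields fast dynamic regret on every convex body, and the intrinsic Hellinger distance determines which path lengths admit which rates. We found the optimal dependence on the dimension for polytopes, ellipsoids and quantum states. For other bodies, the coefficient is only located between $d^{1/3}$ and $d^{2/3}$. It would be interesting to know whether the spectral rank in Theorem 8 can be replaced by the parameter of a self-concordant barrier, and whether that theorem has a polynomial-time version.

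## References

- D. Baby and Y.-X. Wang. Optimal dynamic regret in exp-concave online learning. *COLT*, 2021.
- A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 1999.
- L. Bos, N. Levenberg and S. Waldron. Pseudometrics, distances and multivariate polynomial inequalities. *J. Approx. Theory*, 2008.
- X. Chen, E. Hazan, T. Li, Z. Lu, X. Wang and R. Yang. Adaptive online learning of quantum states. *Quantum*, 2024.
- T. Cover. Universal portfolios. *Mathematical Finance*, 1991.
- C. Fuchs and C. Caves. Mathematical techniques for quantum communication theory. *Open Syst. Inf. Dyn.*, 1995.
- E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. *ICML*, 2009.
- M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
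- R. Jézéquel, D. Ostrovskii and P. Gaillard. Efficient and near-optimal online portfolio selection. arXiv:2209.13932, 2022.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- G. Kimura, K. Nuida and H. Imai. Distinguishability measures and entropies for general probabilistic theories. *Rep. Math. Phys.*, 2010.
- Y. Li, W. Wu, H. Zhang, Q. Wang, C. Zhang, C. Zheng, C. Fang, H. Li and Z. Lin. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.
- Y.-H. Li and W.-F. Tseng. Regret lower bound for online learning of quantum states with logarithmic loss, with applications to quantum state tomography and confidence sequences for matrix means. arXiv:2610.21273, 2026.
- C.-M. Lin, Y.-M. Hsu and Y.-H. Li. Maximum-likelihood quantum state tomography by Soft-Bayes. Preprint, 2020.
- M. Nussbaum and A. Szkoła. The Chernoff lower bound for symmetric quantum hypothesis testing. *Ann. Statist.*, 2009.
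- L. Orseau, T. Lattimore and S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*, 2017.
- W.-F. Tseng, K.-C. Chen, Z.-H. Xiao and Y.-H. Li. Online learning of quantum states with logarithmic loss via VB-FTRL. *ALT*, 2025.
- A. Uhlmann. The "transition probability" in the state space of a \*-algebra. *Rep. Math. Phys.*, 1976.
- Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan and L. Zhang. From switching to dynamic regret: A simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.
- Y.-H. Wang, P. Zhao and Z.-H. Zhou. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026.
- L. Zhang, S. Lu and Z.-H. Zhou. Adaptive online learning in dynamic environments. *NeurIPS*, 2018.
- Y.-J. Zhang, Y.-X. Wang, P. Zhao and K. Jamieson. Universal dynamic portfolios. arXiv:2609.34643, 2026.
- Y.-J. Zhang, P. Zhao and M. Sugiyama. Non-stationary online learning for curved losses: Improved dynamic regret via mixability. *ICML*, 2025.
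- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A. Useful Lemmas

We use the Minkowski–Radon theorem: if $c_K$ is the centroid of $K$, then $c_K-(z-c_K)/d\in K$ for every $z\in K$. It implies that
$$
f(z)\le(d+1)f(c_K)\quad\text{for every payoff }f\text{ and every }z\in K.\tag{3}
$$

**Lemma 10.** *Under (2), a sequence $U_1,\dots,U_T\in C$ with at most $k$ constant pieces satisfies*
$$
\sum_t\ln g_t(U_t)\le kB+\sum_t(\mathsf m(U_t)-1).
$$

*Proof.* The claim is trivial if some $U_t=0$. Otherwise, apply (2) on each piece to $U_t/\mathsf m(U_t)\in K$, and use $\ln\mathsf m\le\mathsf m-1$. $\square$

The next lemma is the standard information-theoretic lower bound for the logarithmic loss.

**Lemma 11.** *Let $(f_y)$ be an experiment, and let $v_\sigma\in K$ for $\sigma\in\{\pm1\}^k$. Suppose that, for uniform $\sigma$, each $\sigma_i$ can be guessed with error probability at most $1/4$ from $L$ independent draws of the distribution $y\mapsto f_y(v_\sigma)$. If $T\ge ML$, then every algorithm can be forced to have expected dynamic regret at least $Mk/8$, against a comparator with values in $\{v_\sigma\}$ and at most $M-1$ switches.*

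*Proof.* Use $M$ blocks of $L$ rounds, each with an independent uniform sign vector $\sigma$. Within a block, set $u_t=v_\sigma$, draw $y_t$ from $y\mapsto f_y(v_\sigma)$, and let $\ell_t=-\ln f_{y_t}$. Any remaining rounds have zero loss and keep the last comparator.

Condition on the learner's internal randomness. Its forecasts $y\mapsto f_y(w_t)$ then define a distribution on outcome sequences. The expected regret equals the mutual information between the signs and the outcomes, plus the Kullback–Leibler divergence from the law of the outcomes to that distribution. The $Mk$ signs are independent, so by Fano's inequality the information is at least $Mk(\ln2-H(1/4))\ge Mk/8$, where $H$ is the binary entropy. $\square$

## Appendix B. Omitted Proofs for Section 3

### B.1 Proof of Lemma 1

Assume $u\ne v$, and let $\phi(f)=(\sqrt{f(u)}-\sqrt{f(v)})^2$. For a payoff $f$, let $\psi(f)$ be the supremum of $\sum_y\phi(f_y)$ over all finite decompositions $f=\sum_yf_y$ into payoffs. Then
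$$
\phi(f)\le\psi(f)\le f(u)+f(v),\qquad\psi(\mathsf m)=h(u,v)^2 .
$$
The function $\psi$ is positively homogeneous and superadditive, hence concave.

Since $K$ is bounded, $\mathsf m$ lies in the interior of the cone of payoffs. So $\psi$ has a supergradient $x\in\mathbb R^{d+1}$ there:
$$
\psi(f)\le\psi(\mathsf m)+f(x)-\mathsf m(x)\quad\text{for every payoff }f.
$$
Taking $f=0$ and $f=2\mathsf m$ gives $\mathsf m(x)=h(u,v)^2$. Hence $0\le\phi(f)\le f(x)$ for every payoff $f$. Thus $x\in C$, and $z=x/h(u,v)^2$ is a witness. $\square$

### B.2 Proof of Lemma 3

**Windows.** Scan $t=2,\dots,T$. Start a new window at $t$ whenever adding $\delta_t$ would make the length of the current window exceed $\varepsilon$. A completed window, together with the transition that follows it, contributes at least $1$ to $\sum_t\min\{1,\delta_t/\varepsilon\}$. So there are at most $N_\varepsilon$ windows.

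Fix a window $[s,s']$ and put $a=u_s$. For each $i\in(s,s']$ with $\delta_i>0$, let $p_i=\delta_i/\varepsilon$ and let $z_i$ be a witness for $(u_{i-1},u_i)$. The sums below run over these $i$, and $\sum_ip_i\le1$. Define
$$
\bar z=\sum_ip_iz_i,\qquad Z=16\varepsilon^2\bar z .
$$

**Bounding the increments.** For $t\in[s,s']$ and any payoff $f$, Lemma 1 and the Cauchy–Schwarz inequality give
$$
\sqrt{f(u_t)}\le\sqrt{f(a)}+\varepsilon\sum_ip_i\sqrt{f(z_i)}\le\sqrt{f(a)}+\varepsilon\sqrt{f(\bar z)} .
$$
Hence $f(u_t)\le2f(a+Z)$. Writing $f(u_i)-f(u_{i-1})$ as a difference of squares and using Lemma 1 again, we obtain
$$
f\big((u_i-u_{i-1})/p_i\big)^2\le8\varepsilon^2f(a+Z)f(z_i).\tag{4}
$$

**Randomization.** Draw independent $\zeta_i\sim\mathrm{Bernoulli}(p_i)$, and let $k=\sum_i\zeta_i$. Set
$$
X_t=\sum_{i\le t}\zeta_i\,\frac{u_i-u_{i-1}}{p_i},\qquad W=8\varepsilon^2k\sum_i\zeta_iz_i .
$$
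Then $\mathbb EX_t=u_t-a$. By (4) and Cauchy–Schwarz, $f(X_t)^2\le f(a+Z)f(W)$. Also $\mathbb E[k\zeta_i]=p_i(1+\sum_{j\ne i}p_j)\le2p_i$, so $\mathbb Ef(W)\le f(Z)$.

Lemma 6 therefore applies to $U_t=a+Z+X_t+W$. It gives
$$
\ln g_t(u_t)\le\mathbb E\ln g_t(U_t),\qquad\mathbb E\,\mathsf m(U_t)\le1+32\varepsilon^2 .
$$
On this window, $(U_t)$ has at most $1+k$ pieces, and $\mathbb Ek\le1$. The whole sequence thus has at most $2N_\varepsilon$ pieces in expectation. Taking expectations in Lemma 10 completes the proof. $\square$

### B.3 Proof of Theorem 2

Since $\int g_t\pi_t=g_t(w_t)=1$, each $\pi_t$ is a probability density, and its mean is an interior point. For $J=[s,s']$, the update and the bound $\pi_s\ge\pi_1/s$ give
$$
\pi_{s'+1}\ge\frac{\pi_1}{s'+1}\prod_{t\in J}g_t .
$$
Integrating shows that $\mathbb E_{\pi_1}\prod_{t\in J}g_t\le T+1$.

We now use the shrinking argument of Blum and Kalai (1999). For $v\in K$, the set $\frac T{T+1}v+\frac1{T+1}K$ has $\pi_1$-measure $(T+1)^{-d}$. On this set, the product is at least $e^{-1}\prod_{t\in J}g_t(v)$. Hence (2) holds with the stated $B$.

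By (1) and Lemma 3,
$$
\mathrm{D\text{-}Reg}_T\le2B+2B\varepsilon^{-q}P_{T,q}+32T\varepsilon^2 .
$$
Choose $\varepsilon^{q+2}=BP_{T,q}/T$, or let $\varepsilon\to0$ if $P_{T,q}=0$. $\square$

### B.4 Proof of Theorem 4

**(b) implies (a).** Run Algorithm 1, so that (2) holds. Write $P=P_T^\rho$, and set
$$
\varepsilon=\max\{T^{-1/2},(P/T)^{1/(q+2)}\},\qquad m=\lceil\log_4T\rceil,\qquad\varepsilon_j=2^{-j}\varepsilon .
$$

For $0\le j<m$, define a sequence $u^j$ as follows. It starts at $u_1$, jumps to $u_t$ whenever $h(u_t,u^j_{t-1})>\varepsilon_j$, and otherwise stays in place. Let $u^m=u$. Then $h(u_t,u_t^j)\le\varepsilon_j$ for all $j\le m$.

Let $S_j$ be the number of jumps of $u^j$, so that $4^{-m}S_m\le1$. For $j<m$ we have $\varepsilon_j\ge1/T$. By (b), each jump of $u^j$ then has $\rho$-length at least $b'\varepsilon_j^q/\ln^b(4T)$. The triangle inequality for $\rho$ and the condition $q\le2$ give
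$$
4^{-j}S_j\le\frac{P\ln^b(4T)}{b'\varepsilon^q}\qquad(j<m).\tag{5}
$$

Let $\bar c=(d+1)c_K\in C$ and $Z=72(m+1)\varepsilon^2\bar c$. By (3), the inequality of Lemma 1 holds for every pair with $\bar c$ in place of the witness. Since $h(u_t^j,u_t^0)\le2\varepsilon$, every payoff satisfies $f(u_t^j)\le2f(u_t^0+Z)$. Since $h(u_t^j,u_t^{j-1})\le3\varepsilon_j$, it follows as in (4) that
$$
|f(u_t^j-u_t^{j-1})|\le\varepsilon_j\sqrt{72f(\bar c)f(u_t^0+Z)} .
$$

Draw independent $\zeta_j\sim\mathrm{Bernoulli}(4^{-j})$ for $1\le j\le m$, and define
$$
X_t=\sum_j4^j\zeta_j(u_t^j-u_t^{j-1}),\qquad Y=\sum_j4^j\zeta_j\varepsilon_j,\qquad W=72Y^2\bar c .
$$
Then $\mathbb EX_t=u_t-u_t^0$, and
$$
\mathbb EY^2\le\Big(\sum_j\varepsilon_j\Big)^2+\sum_j4^j\varepsilon_j^2\le(m+1)\varepsilon^2 .
$$
So Lemma 6 applies in each round with $a=u_t^0$. The expected number of pieces of the resulting sequence $(U_t)$ is at most
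$$
1+S_0+\sum_{j=1}^m4^{-j}(S_j+S_{j-1})\le3+2\sum_{j<m}4^{-j}S_j .
$$
Combining (1), Lemma 10 and (5) yields
$$
\mathrm{D\text{-}Reg}_T\le3B+\frac{2mB\ln^b(4T)}{b'}\cdot\frac P{\varepsilon^q}+144(d+1)(m+1)\,T\varepsilon^2 .
$$
Both $P/\varepsilon^q$ and $T\varepsilon^2$ are at most $1+T^{q/(q+2)}P^{2/(q+2)}$. This proves (a).

**(a) implies (b).** Fix $u\ne v$, and let $\varepsilon=h(u,v)$. By the definition of $h$, some experiment has
$$
\sum_y\sqrt{f_y(u)f_y(v)}\le1-\varepsilon^2/4 .
$$
Take $L=\lceil4/\varepsilon^2\rceil\le6/\varepsilon^2$ draws. The Bayes error for testing $u$ against $v$ is then at most $\frac12(1-\varepsilon^2/4)^L<\frac14$.

Choose an integer $M_0$, depending only on $A$ and $a$, such that $A\ln^a(eM^2)\le M/16$ for all $M\ge M_0$. Apply Lemma 11 with $k=1$, $M=M_0L$ and $T=ML\le M^2$. The comparator has $P_T^\rho\le M\rho(u,v)$, so (a) gives
$$
\frac M8\le\frac M{16}+3AM\ln^a(eM_0L^2)\Big(\frac{\rho(u,v)}{\varepsilon^q}\Big)^{\frac2{q+2}} .
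$$
The logarithm is at most a constant multiple of $\ln(4/\varepsilon)$. Rearranging proves (b). $\square$

### B.5 Proof of Corollary 5

Suppose that $K$ contains the norm ball of radius $r_0$ around $c_K$. Every payoff then satisfies
$$
\big(\sqrt{f(u)}-\sqrt{f(v)}\big)^2\le|f(u)-f(v)|\le f(c_K)\|u-v\|/r_0 .
$$
Summing over an experiment gives $h(u,v)^2\le\|u-v\|/r_0$. So (b) holds with $q=2$.

Conversely, take a boundary point $u$ and a nonzero payoff $f\le1$ with $f(u)=0$. For $v=u+s(c_K-u)$, the experiment $(f,1-f)$ gives $h(u,v)^2\ge sf(c_K)$, while $\|u-v\|=O(s)$. Letting $s\to0$ shows that (b) fails for every $q<2$. $\square$

## Appendix C. Omitted Proofs for Section 4

### C.1 Proof of Theorem 7

Fix an interior point $u$. For an experiment $E=(f_y)$ and a direction $\xi$ with $\mathsf m(\xi)=0$, define the Fisher form
$$
I_E(\xi)=\sum_yf_y(\xi)^2/f_y(u).
$$
A *$(k,\Gamma)$-design* at $u$ consists of an experiment $E$ and $I_E$-orthonormal directions $\xi_1,\dots,\xi_k$ with the following property. For every sign vector $\sigma$ and every experiment $E'$, the direction $\xi_\sigma=\sum_i\sigma_i\xi_i$ satisfies $I_{E'}(\xi_\sigma)\le\Gamma^2$.

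**From designs to lower bounds.** Choose $\theta_0\in(0,1]$ such that $u+\theta_0\xi_\sigma\in K$ for all $\sigma$. For an integer $L\ge8/\theta_0^2$, put $\theta=\sqrt{8/L}$ and $v_\sigma=u+\theta\xi_\sigma$. Since $v_\sigma+v_{-\sigma}=2u$, we have $f_y(v_\sigma)\le2f_y(u)$.

Under $v_\sigma$, the score $f_y(\xi_i)/f_y(u)$ therefore has mean $\theta\sigma_i$ and second moment at most $2$. By Chebyshev's inequality, the sign of its average over $L$ draws differs from $\sigma_i$ with probability at most $2/(L\theta^2)=1/4$.

The inequality $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$ gives $h(v_\sigma,u)\le\theta\Gamma$. Hence any two of the points $v_\sigma$ are at distance at most $\sqrt{32\Gamma^2/L}$.

Now let $T_K=(8/\theta_0^2)^{3/2}$, and choose
$$
L_*=(T/P)^{\frac2{q+2}}(32\Gamma^2)^{\frac q{q+2}},\qquad L=\min\{T,\lceil L_*\rceil\},\qquad M=\lfloor T/L\rfloor .
$$
Since $\Gamma^2\ge k\ge1$, the assumptions on $T$ and $P$ ensure that $L,L_*\ge8/\theta_0^2$. Either $M=1$ or $L\ge L_*$, and in both cases $(M-1)(32\Gamma^2/L)^{q/2}\le P$. Also $M\ge\max\{1,T/(4L_*)\}$. Lemma 11 gives
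$$
\mathcal R_K(T,P)=\Omega\Big(k+k\,(T/\Gamma^2)^{\frac q{q+2}}P^{\frac2{q+2}}\Big).
$$
When $k\ge d/3$, this is $\Omega(\Phi(k/\Gamma^2))$. It remains to construct three designs.

**Part 1: every body.** We use the D-optimality argument of Kiefer and Wolfowitz (1960) at $u=c_K$. The set of Fisher matrices is bounded, and it is convex because experiments can be mixed. It contains a positive definite matrix, given by the barycentric coordinates of a simplex containing $K$.

Let $I^*$ maximize the determinant over the closure of this set. Optimality gives $\operatorname{tr}((I^*)^{-1}I_{E'})\le d$, and hence $I_{E'}\preceq dI^*$, for every $E'$. Choose $E$ with $I_E\succeq I^*/2$, together with any $I_E$-orthonormal basis. This is a design with $k=d$ and $\Gamma^2=2d^2$.

To bound $T_K$, scale a nonzero payoff so that $f(c_K)=1/(d+1)$. By (3), $(f,1-f)$ is an experiment, so $|f(\xi_\sigma)|\le\Gamma\sqrt{d+1}\,f(c_K)$. We may therefore take $\theta_0=1/(\Gamma\sqrt{d+1})$.

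**Part 2: polytopes.** Let $\phi_1,\phi_2,\dots$ be payoffs that define the facets. Every payoff is a nonnegative combination of them. By Cauchy–Schwarz, splitting a payoff into summands can only increase the Fisher form. So it suffices to consider the experiments $E_\mu=(\mu_j\phi_j)_j$, where $\mu$ ranges over the compact convex set $\{\mu\ge0:\sum_j\mu_j\phi_j\equiv1\}$. This set contains a strictly positive vector.

Take a chain of faces $F_0\subset\dots\subset F_d=K$ with $\dim F_i=i$, and choose $b_i$ in the relative interior of $F_i$. Let $i(j)$ be the least $i$ with $\phi_j(b_i)>0$. Every $i\in[d]$ occurs as some $i(j)$, because some facet contains $F_{i-1}$ but not $F_i$. Define
$$
\lambda_i(\mu)=\sum_{j:\,i(j)=i}\mu_j\phi_j(b_i).
$$
Let $\mu^*$ maximize $\sum_{i=1}^d\ln\lambda_i(\mu)$, and write $\lambda_i^*=\lambda_i(\mu^*)>0$. Optimality gives $\sum_{i=1}^d\lambda_i(\mu)/\lambda_i^*\le d$ for all $\mu$.

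For small $\tau>0$, consider the interior point and the directions
$$
u=b_0+\sum_{i=1}^d\tau^{2i}(b_i-b_0),\qquad\xi_i=\tau^i(b_i-b_0)/\sqrt{\lambda_i^*} .
$$
As $\tau\to0$, the ratio $\phi_j(\xi_i)/\sqrt{\phi_j(u)}$ tends to $\sqrt{\phi_j(b_i)/\lambda_i^*}$ if $i=i(j)$, and to $0$ otherwise. Thus the Gram matrix of $(\xi_i)$ under $I_{E_\mu}$ tends to $\operatorname{diag}(\lambda_i(\mu)/\lambda_i^*)$, uniformly in $\mu$.

At $\mu^*$ the limit is the identity. The directions can therefore be made $I_{E_{\mu^*}}$-orthonormal by a change of basis that tends to the identity. For small $\tau$, this gives a design with $k=d$ and $\Gamma^2=2d$.

**Part 3: density matrices.** Let $u=I/n$. For $i<j$, define
$$
f_{ij\pm}(x)=\frac{(e_i\pm e_j)^*x(e_i\pm e_j)}{2(n-1)},\qquad\xi_{ij}=\sqrt{\frac{n-1}{2n}}\,(e_ie_j^*+e_je_i^*) .
$$
These payoffs form an experiment. A direct computation shows that the $k=\binom n2\ge d/3$ directions are orthonormal for it, and that $\|\xi_\sigma\|_F^2\le k$.

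Any experiment is given by matrices $G_y\succeq0$ with $\sum_yG_y=I$. By Cauchy–Schwarz,
$$
\sum_y\frac{\operatorname{tr}(G_y\xi_\sigma)^2}{\operatorname{tr}(G_y)/n}\le n\sum_y\operatorname{tr}(G_y\xi_\sigma^2)\le nk .
$$
So we may take $\Gamma^2=nk$ and $\theta_0=1/(n\sqrt k)$. $\square$

### C.2 Proof of Theorem 8

Here $\preceq$ is the semidefinite order. The definition of spectral rank gives $f(u)\le rf(c)$ for every payoff $f$ and every $u\in K$. In particular, $c$ is an interior point, and $u\preceq rc$ for all $u\in K$. The volumetric bound on nets then gives $\ln|\mathcal V|\le d\ln(1+2rT^2)\le d\Lambda$. Every base learner's point $x$ is interior and satisfies $x\succeq\gamma c/2$.

**Lemma 12.** *If a base learner with step size $\eta$ moves from $x$ to $x^+$ in round $t$, then every $u\in K$ satisfies*
$$
\ln\frac{g_t(u)}{g_t(x)}\le\frac{D(u\|x)-D(u\|x^+)}\eta+r\big(D(c\|x)-D(c\|x^+)\big)+3r\eta .
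$$

*Proof.* We follow the Soft-Bayes analysis. Let $H=\ln(I+\eta G)$. The Golden–Thompson inequality gives
$$
\operatorname{tr}e^{\ln x+H}\le\operatorname{tr}\,x(I+\eta G)=1+\eta,
$$
so $D(u\|x')\le D(u\|x)-\operatorname{tr}(uH)+\eta$. By the Pythagorean inequality, the projection onto $K$ does not increase $D(u\|\cdot)$. By operator monotonicity of the logarithm, $\mathsf S$ increases it by at most $\gamma$. Therefore
$$
\operatorname{tr}(uH)-\eta\le D(u\|x)-D(u\|x^+)+\gamma\quad\text{for all }u\in K.\tag{6}
$$

Let $Q=\lambda_{\max}(G)$ and $\beta=\ln(1+\eta Q)/(\eta Q)\ge1/(1+\eta Q)$. Concavity of the logarithm gives $H\succeq\eta\beta G$. Hence
$$
\ln\operatorname{tr}(Gu)\le\beta\operatorname{tr}(Gu)-1-\ln\beta\le\frac{\operatorname{tr}(uH)-\eta}\eta+\ln(1+\eta Q).
$$
The spectral rank controls the last term:
$$
\ln(1+\eta Q)=\eta\beta Q\le r\eta\beta\operatorname{tr}(Gc)\le r\operatorname{tr}(cH).
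$$
Apply (6) to $u$ and to $c$. The remaining terms satisfy $\gamma/\eta+r\eta+r\gamma\le3r\eta$, because $\eta\ge1/T$. $\square$

**Lemma 13.** *For $u,u',x\in K$ with $x\succeq\gamma c/2$,*
$$
\sqrt{D(u'\|x)}\le\sqrt{D(u\|x)}+\sqrt\Lambda\,h(u,u') .
$$

*Proof.* The Bures distance is $d_B=\min\{\|X-X'\|_F:XX^*=u,\ X'X'^*=u'\}$, with the minimum over $N\times N$ matrices. It equals the largest Hellinger distance between the outcome distributions of $u$ and $u'$ under a quantum measurement (Uhlmann, 1976; Fuchs and Caves, 1995). Each such measurement is an experiment on $K$, so $d_B\le h(u,u')$. It therefore suffices to prove the inequality with $d_B$, and by continuity we may assume $u\succ0$.

Take minimizers $X,X'$. Let $X_s=(1-s)X+sX'$ and $v_s=X_sX_s^*$ for $s\in[0,1]$. Convexity of the operator norm gives $v_s\preceq rc$, and $v_s$ is invertible for all but finitely many $s$. Define the continuous function
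$$
\varphi(s)=\operatorname{tr}(v_s\ln v_s-v_s\ln x-v_s+x).
$$
Its endpoint values are $D(u\|x)$ and $D(u'\|x)$. Wherever $v_s$ is invertible,
$$
|\varphi'(s)|=\big|2\operatorname{Re}\operatorname{tr}\big((X'-X)^*(\ln v_s-\ln x)X_s\big)\big|\le2d_B\big\|(\ln v_s-\ln x)v_s^{1/2}\big\|_F .
$$

We expand in the two eigenbases, as in Nussbaum and Szkoła (2009). Let $(\lambda_i,a_i)$ and $(\nu_j,b_j)$ be the eigenpairs of $v_s$ and $x$. Put $\omega_{ij}=\lambda_i|\langle a_i,b_j\rangle|^2$ and $y_{ij}=\ln(\lambda_i/\nu_j)\le\Lambda-2$. Then
$$
\big\|(\ln v_s-\ln x)v_s^{1/2}\big\|_F^2=\sum_{i,j}\omega_{ij}y_{ij}^2,\qquad\varphi(s)=\sum_{i,j}\omega_{ij}(y_{ij}-1+e^{-y_{ij}}) .
$$

Every real $y$ satisfies $y^2\le(2+\max\{y,0\})(y-1+e^{-y})$. For $y\le0$ this is Taylor's inequality, and for $y\ge0$ it is equivalent to $\tanh(y/2)\le y/2$. Hence $|\varphi'|\le2d_B\sqrt{\Lambda\varphi}$, and integrating proves the lemma. $\square$

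**Aggregation.** The weights in Algorithm 2 sum to one in step 2 of every round, because $g_t$ is affine and $g_t(w_t)=1$. No weight can exceed one. So a base learner created at time $s$, with points $x_s,x_{s+1},\dots$, satisfies for every $s'\ge s$
$$
\sum_{t=s}^{s'}\ln g_t(x_t)\le\ln\big((T+1)|\mathcal V||\mathcal H|\big)\le(d+1)\Lambda-2.\tag{7}
$$

**Epochs.** First suppose that $\varepsilon^2=3d\eta$ for some $\eta\in\mathcal H$. We divide time into epochs, for the analysis only. At the start $s$ of an epoch, choose $v\in\mathcal V$ within $\gamma/N$ of $u_s$, and follow the new base learner $(v,\eta)$. Its first point satisfies $x_s\succeq u_s/(1+\gamma)$ and $x_s\succeq\gamma c/2$. Therefore
$$
D(u_s\|x_s)\le\gamma\le\eta,\qquad D(c\|x_s)\le\Lambda .
$$

Let $A_t=D(u_t\|x_{t+1})$. End the epoch after the first round $t$ in which $A_t\ge\Lambda\varepsilon^2$, or $\delta_{t+1}\ge\varepsilon$, or $t=T$. If the epoch does not end at $t$, Lemma 13 gives
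$$
\frac{D(u_{t+1}\|x_{t+1})-A_t}\eta\le\frac{3\Lambda\varepsilon\,\delta_{t+1}}\eta=9d\Lambda\,\frac{\delta_{t+1}}\varepsilon .
$$
Sum Lemma 12 over an epoch $[s,s']$, add (7), and use $r\le d$. This yields
$$
\sum_{t=s}^{s'}\ln g_t(u_t)\le\Big(3d\Lambda-\frac{A_{s'}}\eta\Big)+9d\Lambda\sum_{t=s+1}^{s'}\frac{\delta_t}\varepsilon+3r\eta(s'-s+1) .
$$

If $A_{s'}\ge\Lambda\varepsilon^2$, the first bracket is nonpositive. Otherwise it is at most $3d\Lambda$, and the epoch is either the last one or is followed by a transition with $\delta_{s'+1}\ge\varepsilon$. Summing over the epochs gives
$$
\sum_{t=1}^T\ln g_t(u_t)\le9d\Lambda N_\varepsilon+3r\eta T.\tag{8}
$$

**Arbitrary $\varepsilon$.** If $\varepsilon^2\le3d$, take the smallest $\eta\in\mathcal H$ with $3d\eta\ge\varepsilon^2$. Then $\eta\le2\varepsilon^2/(3d)+2/T$. Since $N_\varepsilon$ is nonincreasing in $\varepsilon$ and $6r\le3d\Lambda$, inequality (8) implies
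$$
\sum_{t=1}^T\ln g_t(u_t)\le12d\Lambda N_\varepsilon+\frac{2r}dT\varepsilon^2.\tag{9}
$$

If $\varepsilon^2>3d$, use $g_t(u_t)\le rg_t(c)$, and apply (9) to the constant comparator $c$ with its parameter tending to zero. This bounds the sum by $T\ln r+12d\Lambda$, so (9) holds in this case too.

By (1), the first claim of the theorem follows. For the second, choose $\varepsilon^{q+2}=d^2\Lambda P/(rT)$. $\square$
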